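# The Price of a Stale Snapshot in Federated Nonconvex-Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSGDA+ updates its dual variable against a primal snapshot that is refreshed every $S$ rounds, and it rescales the local updates by server step sizes $\eta_x,\eta_y$. Its analysis takes $S\asymp\varepsilon^{-2}$ and gives $O(\varepsilon^{-6})$ rounds and $O(N^{-1}\varepsilon^{-8})$ samples per client. We determine what the snapshot and the server step sizes contribute. For every $S\ge1$ and $\eta_y\ge1$, the best round complexity over all remaining parameters, with at least two local steps, is
$$\Theta\big(S\varepsilon^{-4}+\eta_y^{-1}\varepsilon^{-5}\big).$$
So staleness never improves the rate, and it accounts for the whole gap between $\varepsilon^{-6}$ and $\varepsilon^{-4}$. With a fresh snapshot, the sample complexity falls to $O(N^{-1}\varepsilon^{-6})$. On one machine, the same proof improves the classical bounds for plain gradient descent ascent: from $O(\varepsilon^{-6})$ to a tight $\Theta(\varepsilon^{-4})$ with exact gradients, and from $O(\varepsilon^{-8})$ to the optimal order $O(\varepsilon^{-6})$ with stochastic gradients.

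## 1 Introduction

Fair classification and robust training over $N$ clients lead to the problem
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}\Big\{F(x,y)=\frac1N\sum_{i=1}^Nf_i(x,y)\Big\},\tag{1}$$
where each $f_i$ is nonconvex in $x$ and concave in $y$ (NC-C).

Here the best response can jump under a small change of $x$. Local SGDA+ [2, 3] therefore freezes a copy of $x$ for $S$ rounds, which gives the dual variable time to catch up. Wu, Sun, Hu, Zhang and Huang [1] added server step sizes and obtained FedSGDA+.

Write $\alpha,\beta$ for the effective primal and dual steps per round. The bound in [1] contains a term of order $\alpha S$ and a term of order $1/(\beta S)$. It suggests that the snapshot must be stale, and for $S=1$ it gives no convergence at all. We ask:

> **How does the true complexity of FedSGDA+ depend on the snapshot period and on the server step sizes?**

Our contributions are the following.

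1. **Upper bound.** We replace the term $1/(\beta S)$ by $\alpha/\beta$. With $S=1$, this gives $O(\varepsilon^{-4})$ rounds and $O(N^{-1}\varepsilon^{-6})$ samples per client. We do not need Lipschitz continuity in $x$.
2. **The snapshot.** For every $S$, all positive constant step sizes and every number of local steps, $\Omega(S\varepsilon^{-4})$ rounds are necessary. The bound is tight in all problem constants.
3. **The server step sizes.** With local steps, $\Omega(\eta_y^{-1}\varepsilon^{-5})$ rounds are necessary. This proves the benefit of server step sizes, which [1] inferred by comparing upper bounds. Only the dual one is needed.
4. **One machine.** Unmodified two-timescale SGDA attains the optimal order $\varepsilon^{-6}$, and the exact order of GDA is $\varepsilon^{-4}$.

## 2 Related Works

### 2.1 Single-Machine Minimax

Lin, Jin and Jordan [6] proved $O(\varepsilon^{-6})$ for GDA and $O(\varepsilon^{-8})$ for SGDA on Lipschitz NC-C problems. To our knowledge these remain the best bounds for the unmodified methods. Mahdavinia et al. [7] showed that $\varepsilon^{-6}$ is tight for the step sizes prescribed by that analysis. Our primal step is larger by a factor of order $\varepsilon^{-2}$.

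Proximal methods reach $\varepsilon^{-6}$ with stochastic gradients [8, 9], and regularized, accelerated methods reach $\varepsilon^{-3}$ with exact gradients [10]. Wu, Gu and Yang [11] proved that zero-respecting algorithms cannot improve either order. In contrast with our result, SGDA is suboptimal under the PL condition [12].

**Table 1.** Cost of an $\varepsilon$-stationary point of the Moreau envelope. Sample counts omit an additive term equal to the number of rounds. In the last two rows, "rounds" means iterations with exact gradients.

| Algorithm | Reference | Samples per client | Rounds |
|---|---|---|---|
| Local SGDA+ | [3] | $O(N^{-1}\varepsilon^{-8})$ | $O(\varepsilon^{-7})$ |
| FedSGDA+ | [1] | $O(N^{-1}\varepsilon^{-8})$ | $O(\varepsilon^{-6})$ |
| Fed-Norm-SGDA+, FESS-GDA | [4], [5] | $O(N^{-1}\varepsilon^{-8})$ | $O(\varepsilon^{-4})$ |
| Local SGDA+, $S=1$, $Q\ge2$ | here | $O(N^{-1}\varepsilon^{-6})$ | $\Theta(\varepsilon^{-5})$ |
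| FedSGDA+, $S=O(\varepsilon^{-2})$ | here | $O(N^{-1}\varepsilon^{-6})$ | $\Theta(S\varepsilon^{-4})$ |
| (S)GDA | [6] | $O(\varepsilon^{-8})$ | $O(\varepsilon^{-6})$ |
| (S)GDA | here | $O(\varepsilon^{-6})$ | $\Theta(\varepsilon^{-4})$ |

### 2.2 Distributed/Federated Minimax

The snapshot is due to Deng and Mahdavi [2], and it is retained in [1, 3, 4]. Fed-Norm-SGDA+ [4] also allows unequal local work. FESS-GDA [5] uses a smoothing variable instead of a snapshot. All these methods have sample bounds of order $\varepsilon^{-8}$ or worse for the criterion used here.

**Relation to Existing Works.** The analyses in [1, 3, 6] make the dual gap $\max_yF(x_t,y)-F(x_t,y_t)$ of order $\varepsilon^2$. We never bound this gap. We compare each primal iterate with earlier ones, and each dual iterate with later ones. The cross payoffs cancel, and what remains bounds the primal displacement.

This device resembles the doubling of variables in [14]. Adding the two players' regrets is classical for convex-concave problems [15], and [8] does so inside an explicit proximal loop. Our lower bounds use nonconvergent rotating orbits, in the spirit of the cycles in [16]. One of them reduces to the area-preserving alternating dynamics of [17].

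## 3 Algorithms and Convergence Analysis

Throughout, $C$ denotes an absolute constant that may change between lines, and $\Pi$ denotes Euclidean projection.

**Assumption 3.1.** Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$. Moreover, $\frac1N\sum_i\|\nabla f_i-\nabla F\|^2\le\zeta^2$ everywhere.

**Assumption 3.2.** Each $f_i$ has an $L$-Lipschitz gradient and is concave in $y$.

**Assumption 3.3.** The ball $\mathcal Y=\{\|y\|\le D\}$ contains $y_0$ and, for every $x$, a maximizer of $F(x,\cdot)$. The function $\Phi(x)=\max_yF(x,y)$ satisfies $\Phi(x_0)-\inf\Phi\le\Delta$.

Let $G\in(0,2LD]$ satisfy
$$\|\nabla_xF(x,y)-\nabla_xF(x,y')\|\le G\qquad\text{for all }x\text{ and all }y,y'\in\mathcal Y.$$
The choice $G=2LD$ is always valid. If $F$ is $G_x$-Lipschitz in $x$, as in [1], one may take $G=2\min\{G_x,LD\}$.

**Definition 3.4.** Let $\Phi_{1/2L}(x)=\min_z\{\Phi(z)+L\|z-x\|^2\}$. A point $x$ is *$\varepsilon$-stationary* if $\|\nabla\Phi_{1/2L}(x)\|\le\varepsilon$.

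**Algorithm 1 (FedSGDA+ [1]).** In round $t=0,1,\dots$, the snapshot is $\tilde x_t=x_{S\lfloor t/S\rfloor}$.

1. Client $i$ starts from $(x_t,y_t)$. For $q=0,\dots,Q-1$, it draws a sample $\xi$ and sets
$$x^i_{t,q+1}=x^i_{t,q}-\hat c\,\nabla_xf_i(x^i_{t,q},y^i_{t,q};\xi),\qquad y^i_{t,q+1}=y^i_{t,q}+c\,\nabla_yf_i(\tilde x_t,y^i_{t,q};\xi).$$
2. The server sets
$$x_{t+1}=x_t+\frac{\eta_x}N\sum_i(x^i_{t,Q}-x_t),\qquad y_{t+1}=\Pi_{\mathcal Y}\Big(y_t+\frac{\eta_y}N\sum_i(y^i_{t,Q}-y_t)\Big).$$

The output is uniform on $x_1,\dots,x_T$. The case $\eta_x=\eta_y=1$ is Local SGDA+.

The projection is our only change. It replaces the hypothesis of [1] that the dual iterates stay bounded, and it is inactive whenever they stay in $\mathcal Y$. We write
$$\alpha=\eta_x\hat cQ,\qquad\beta=\eta_ycQ,\qquad\gamma=Q\max\{c,\hat c\}.$$

### 3.1 Upper Bounds

**Theorem 3.5.** Let Assumptions 3.1–3.3 hold. If $\max\{\alpha S,\beta,\gamma\}\le1/(10L)$ and $T\ge1/(\alpha L)$, then
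$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\Phi_{1/2L}(x_t)\|^2\le C\Big[\frac\Delta{\alpha T}+\frac\alpha\beta L^2D^2+\alpha LSG^2+\frac{(\alpha S+\beta)L\sigma^2}{NQ}+L^2\gamma^2\Big(L^2D^2+\zeta^2+\frac{\sigma^2}Q\Big)\Big].$$

In the corollaries, $a>0$ is a sufficiently small absolute constant.

**Corollary 3.6.** Put $Z=LD+\zeta+\sigma$, and let $\varepsilon\le\min\{G,\sqrt{L\Delta},L^2D^2/Z\}$. Given $S\ge1$ and $\eta_x,\eta_y\ge1$, choose
$$\beta=\min\Big\{\frac{LD^2}{10(SG^2+L^2D^2)},\frac{a\eta_y\varepsilon}{LZ}\Big\},\qquad\alpha=\frac{a\beta\varepsilon^2}{L^2D^2},\qquad Q=2+\Big\lceil\frac{(\alpha S+\beta)L\sigma^2}{aN\varepsilon^2}\Big\rceil.$$
For $T=\lceil\Delta/(a\alpha\varepsilon^2)\rceil$, the bound of Theorem 3.5 is at most $\varepsilon^2$. The numbers of rounds and of samples per client are
$$T=O\Big(\frac{L\Delta(SG^2+L^2D^2)}{\varepsilon^4}+\frac{L^3D^2\Delta Z}{\eta_y\varepsilon^5}\Big),\qquad QT=O\Big(T+\frac{L\Delta\sigma^2}{N\varepsilon^4}\Big(S+\frac{L^2D^2}{\varepsilon^2}\Big)\Big).$$

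**Corollary 3.7 (One machine).** Let $N=Q=S=1$, so that Algorithm 1 is simultaneous projected SGDA. Here $\mathcal Y$ may be any compact convex subset of the ball, with $\Phi=\max_{y\in\mathcal Y}F(\cdot,y)$. For $\varepsilon\le\min\{LD,\sqrt{L\Delta}\}$, take
$$\beta=\frac{a\varepsilon^2}{L(\varepsilon^2+\sigma^2)},\qquad\alpha=\frac{a\beta\varepsilon^2}{L^2D^2}.$$
Then the same guarantee holds after $O\big(L^3D^2\Delta(\varepsilon^{-4}+\sigma^2\varepsilon^{-6})\big)$ iterations.

### 3.2 Lower Bounds

An *instance* consists of the client functions and the starting point.

**Theorem 3.8.** Fix $L,D,\Delta,\zeta>0$ and $0<G\le2LD$. There is $\varepsilon_0>0$, depending only on these constants, such that the following holds for $\varepsilon\le\varepsilon_0$.

Let $S,Q\ge1$ and $\hat c,c,\eta_x,\eta_y>0$ be arbitrary. Consider all instances with $N=2$ and $\sigma=0$ that satisfy Assumptions 3.1–3.3 and have $\|\nabla_xF\|\le G/2$ everywhere. If on each of them some $x_t$ with $t\le T$ is $\varepsilon$-stationary, then
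$$T\ge\frac{L\Delta(SG^2+L^2D^2)}{C\varepsilon^4}.$$
If $Q\ge2$, then also
$$T\ge\frac{L^3D^2\Delta\min\{\zeta,G\}}{C\eta_y\varepsilon^5}.$$
Both bounds hold with or without the projection. For $Q=1$, one client suffices.

**Remark 3.9 (Complexity).** Corollary 3.6 and Theorem 3.8 give the rate stated in the abstract. With the period $S\asymp\varepsilon^{-2}$ used in [1], no tuning improves on $\varepsilon^{-6}$ rounds. With $S=1$, $\eta_x=1$ and $\eta_y\asymp\varepsilon^{-1}$, order $\varepsilon^{-4}$ suffices. A longer period does not even save snapshots, since $T/S=\Omega(\varepsilon^{-4})$ for every $S$.

**Limitation.** The lower bounds concern constant step sizes and the iterates of this algorithm. They do not apply to accelerated methods, which need fewer rounds [10]. The $\varepsilon^{-5}$ term is tight in $\varepsilon$ and $\eta_y$, but its two bounds differ in the other constants. We report no experiments.

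## 4 Conclusion

The dual variable of FedSGDA+ does not have to catch up with the best response. Low regret on intervals is enough. Freezing the primal variable therefore only adds a delay, and the delay multiplies the $\varepsilon^{-4}$ round complexity by $S$. The dual server step size saves a factor of up to $\varepsilon^{-1}$. With a fresh snapshot, the method has the optimal order of sample complexity.

## Appendix A. Preliminary Results

**Lemma A.1** ([13], applied to the $L$-weakly convex function $\Phi$). The minimizer $\hat x$ in Definition 3.4 is unique and Lipschitz in $x$, and $\nabla\Phi_{1/2L}(x)=2L(x-\hat x)\in\partial\Phi(\hat x)$.

In particular, if $x$ is $\varepsilon$-stationary, then $\|\hat x-x\|\le\varepsilon/(2L)$. Any gradient or partial derivative of $\Phi$ that exists at $\hat x$ then has norm at most $\varepsilon$.

**Lemma A.2.** For a compact convex set $\mathcal C$, the Huber function $H_{\mathcal C}(z)=\max_{w\in\mathcal C}\{\langle z,w\rangle-\frac12\|w\|^2\}$ is convex and has gradient $\Pi_{\mathcal C}(z)$. The function
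$$H_{\mathcal C}(\psi+y)-\tfrac12\|y\|^2=\max_{w\in\mathcal C}\big\{\langle\psi,w\rangle-\tfrac12\|y-w\|^2\big\}$$
is convex in $\psi$ and concave in $y$. Its maximum over $y$ is $\max_{w\in\mathcal C}\langle\psi,w\rangle$ and is attained in $\mathcal C$.

*Proof.* The maximizer defining $H_{\mathcal C}(z)$ is $\Pi_{\mathcal C}(z)$, which gives the gradient. The last expression in braces is linear in $\psi$, jointly concave in $(y,w)$, and largest at $y=w$. ∎

We write $H_r$ when $\mathcal C$ is the centered ball of radius $r$, and $h_r$ when $\mathcal C=[0,r]$.

## Appendix B. Upper Bounds

Write
$$x_{t+1}=x_t-\alpha g_t,\qquad y_{t+1}=\Pi_{\mathcal Y}(y_t+\beta g'_t),$$
where $g_t,g'_t$ are the averages of the $NQ$ stochastic gradients of round $t$. Let $\xi_t,\xi'_t$ be the averages of their noise terms. Given the history before round $t$, each has mean zero and second moment at most $\nu^2=\sigma^2/(NQ)$. Define
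$$\mathcal E_t=\frac1{NQ}\sum_i\sum_{q<Q}\big(\|x^i_{t,q}-x_t\|^2+\|y^i_{t,q}-y_t\|^2\big),\qquad E_t=\mathbb E\,\mathcal E_t,$$
$$\Lambda_t=\mathbb E\|\nabla_xF(x_t,y_t)\|^2,\qquad\Gamma_t=\mathbb E\|g_t\|^2,\qquad\mathcal D=12L^2\gamma^2(L^2D^2+\zeta^2+\sigma^2/Q),$$
$$e_t=LE_t+\tfrac\alpha2\Gamma_t+2\beta\nu^2+G\,\mathbb E\|x_{t+1}-\tilde x_t\|.$$

Let $n=\lfloor1/(5L\alpha)\rfloor$, so that $\frac1{10}\le nL\alpha\le\frac15$. For the analysis, continue the run to round $T'=T+n\le2T$. Put $\mathcal S=\sum_{t<T'}e_t$ and $B=3D^2/\beta$.

### B.1 Important Conclusions

**Lemma B.1 (Accumulated error).**
$$L\mathcal S\le C\big[\Delta/\alpha+T\big(\alpha LS(G^2+\nu^2)+\beta L\nu^2+\mathcal D\big)\big].$$

*Proof.* The local vector field $(x,y)\mapsto(\nabla_xf_i(x,y),\nabla_yf_i(\tilde x_t,y))$ is $\sqrt2L$-Lipschitz, and its noise has variance at most $2\sigma^2$. Let $U_i$ be its root-mean-square norm at $(x_t,y_t)$. Let $Z_i$ be the largest root-mean-square local displacement of client $i$ in round $t$. Then
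$$Z_i\le\gamma\big(U_i+\sqrt2LZ_i+\sigma\sqrt{2/Q}\big),$$
so $Z_i^2\le3\gamma^2(U_i^2+2\sigma^2/Q)$.

Assumption 3.3 gives $\|\nabla_yF(\tilde x_t,y_t)\|\le2LD$. Hence $\frac1N\sum_iU_i^2\le\Lambda_t+4L^2D^2+2\zeta^2$. Also $\|g_t-\xi_t-\nabla_xF(x_t,y_t)\|^2\le L^2\mathcal E_t$. Therefore
$$L^2E_t\le3L^2\gamma^2\Lambda_t+\mathcal D,\qquad\Gamma_t\le3(\Lambda_t+L^2E_t+\nu^2).\tag{2}$$

Apply smoothness to $F(\cdot,v)$, where $v\in\mathcal Y$ maximizes $F(x_{t+1},\cdot)$. By the definition of $G$,
$$\Phi(x_{t+1})\le\Phi(x_t)-\alpha\langle\nabla_xF(x_t,y_t),g_t\rangle+\alpha G\|g_t\|+\tfrac{L\alpha^2}2\|g_t\|^2.$$
The inner product has expectation at least $\frac12(\Lambda_t-L^2E_t)$, and $G\|g_t\|\le5G^2+\|g_t\|^2/20$. Together with (2), this gives
$$\alpha^{-1}\mathbb E[\Phi(x_{t+1})-\Phi(x_t)]\le-0.17\Lambda_t+5G^2+\nu^2+\mathcal D.$$
So both $\sum_{t<T'}\Lambda_t$ and $\sum_{t<T'}\Gamma_t$ are at most $C[\Delta/\alpha+T(G^2+\nu^2+\mathcal D)]$.

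The vector $x_{t+1}-\tilde x_t$ is a sum of at most $S$ steps, and each step occurs for at most $S$ values of $t$. Thus
$$L\mathcal S\le\sum_{t<T'}L^2E_t+\alpha LS\Big(T'G^2+\sum_{t<T'}\Gamma_t\Big)+2T'\beta L\nu^2.$$
Insert (2) and the two sums. The claim follows from $\alpha LS\le\frac1{10}$, $L\gamma\le\frac1{10}$ and $L^2\gamma^2(G^2+\nu^2)\le\mathcal D$. ∎

**Lemma B.2 (Primal step).** If $z$ is square integrable and determined before round $t$, then
$$\mathbb E\frac{\|x_{t+1}-z\|^2-\|x_t-z\|^2}{2\alpha}\le\mathbb E\Big[F(z,y_t)-F(x_t,y_t)+\tfrac{3L}4\|z-x_t\|^2\Big]+e_t.$$

*Proof.* The left side equals $\mathbb E\langle g_t-\xi_t,z-x_t\rangle+\frac\alpha2\Gamma_t$. Replacing $g_t-\xi_t$ by $\nabla_xF(x_t,y_t)$ costs at most $L\mathcal E_t+\frac L4\|z-x_t\|^2$. Now use smoothness of $F(\cdot,y_t)$. ∎

**Lemma B.3 (Dual regret).** For each integer interval $I\subset[1,T']$,
$$\mathbb E\max_{v\in\mathcal Y}\sum_{t\in I}[F(x_t,v)-F(x_t,y_t)]\le B_I:=B+\sum_{t\in I}e_{t-1}.\tag{3}$$
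If $\bar x_I$ is the mean of $(x_t)_{t\in I}$, then
$$\mathbb E\sum_{t\in I}F(x_t,y_t)\ge\mathbb E\Big[|I|\,\Phi(\bar x_I)-\frac L2\sum_{t\in I}\|x_t-\bar x_I\|^2\Big]-B_I.\tag{4}$$

*Proof.* Apply concavity and smoothness of $f_i(\tilde x_t,\cdot)$ at each $y^i_{t,q}$, and average. For every $v\in\mathcal Y$,
$$F(\tilde x_t,v)-F(\tilde x_t,y_{t+1})\le\langle g'_t-\xi'_t,v-y_{t+1}\rangle+L\|y_{t+1}-y_t\|^2+L\mathcal E_t.$$
The projection inequality and Young's inequality give
$$2\beta\langle g'_t,v-y_{t+1}\rangle\le\|v-y_t\|^2-\|v-y_{t+1}\|^2-\|y_{t+1}-y_t\|^2,$$
$$\langle\xi'_t,y_{t+1}-y_t\rangle\le\beta\|\xi'_t\|^2+\tfrac1{4\beta}\|y_{t+1}-y_t\|^2.$$
The function $F(\cdot,v)-F(\cdot,y_{t+1})$ is $G$-Lipschitz, and $L\le1/(4\beta)$. Hence
$$\begin{aligned}F(x_{t+1},v)-F(x_{t+1},y_{t+1})\le{}&\frac{\|v-y_t\|^2-\|v-y_{t+1}\|^2}{2\beta}+\langle\xi'_t,y_t-v\rangle\\&+\beta\|\xi'_t\|^2+L\mathcal E_t+G\|x_{t+1}-\tilde x_t\|.\end{aligned}$$

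Sum over $t+1\in I$. The telescoping part is at most $2D^2/\beta$, and $\mathbb E\langle\xi'_t,y_t\rangle=0$. Moreover,
$$\mathbb E\max_{v\in\mathcal Y}\Big\langle-\sum\xi'_t,v\Big\rangle\le D\nu\sqrt{|I|}\le D^2/\beta+|I|\beta\nu^2.$$
This proves (3).

For (4), let $v$ maximize $F(\bar x_I,\cdot)$, and expand each $F(x_t,v)$ around $\bar x_I$. The linear terms sum to zero. ∎

The next lemma is the main step. Extend the primal sequence to all integers by $X_s=x_{\min\{\max\{s,0\},T'\}}$, and define
$$M_m=\sum_{s\in\mathbb Z}\mathbb E\|X_{s+m}-X_s\|^2,\qquad M=\max_{0\le m\le n}M_m.$$

**Lemma B.4 (Displacement).** $LM\le n\Delta+2T'B/n+3\mathcal S$.

*Proof.* Fix $1\le m\le n$. Apply Lemma B.2 with $z=X_s$ for all $0\le t<T'$ and $t-m<s\le t$. For fixed $s$, the left sides telescope in $t$. Therefore
$$\frac{M_m}{2\alpha}\le\Sigma+\tfrac34nLM+n\mathcal S,\qquad\Sigma=\sum_{t=1}^{T'-1}\sum_{s=t-m+1}^t\mathbb E[F(X_s,y_t)-F(x_t,y_t)].$$
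The payoff differences with $t=0$ are omitted because they vanish.

Set $V_s=\mathbb EF(x_s,y_s)$ for $s\ge1$, and $V_s=\Phi(x_0)$ for $s\le0$. Split each summand of $\Sigma$ as
$$[\mathbb EF(X_s,y_t)-V_s]+[V_s-V_t].$$

Consider the first brackets for a fixed $t$. Those with $s\le0$ are nonpositive. The others form the dual regret against the *later* iterate $y_t$. The bound (3) covers this comparator because its maximum is inside the expectation. Summed over $t$, the first brackets contribute at most $T'B+n\mathcal S$.

The second brackets telescope for each lag $h=t-s$. Their total is
$$\sum_{h=1}^{m-1}\Big(h\Phi(x_0)-\sum_{s=T'-h}^{T'-1}V_s\Big).$$
For $I=[T'-h,T'-1]$, we have
$$\mathbb E\sum_{s\in I}\|x_s-\bar x_I\|^2\le\mathbb E\sum_{s\in I}\|x_s-x_{T'}\|^2\le M_m.$$
By (4), the term with lag $h$ is at most $h\Delta+\frac L2M+B+\mathcal S$.

Combine these bounds and maximize over $m$:
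$$\frac M{2\alpha}\le\tfrac54nLM+\tfrac12n^2\Delta+2T'B+3n\mathcal S.$$
Since $1/(2\alpha)\ge\frac52nL$, the claim follows. ∎

### B.2 Proof of Theorem 3.5

Fix $1\le s\le T$, and let $I=[s,s+n-1]$. Put
$$z=\hat x_s,\qquad d_s=\|z-x_s\|,\qquad r_t=\|x_t-x_s\|.$$
We use four elementary facts:

- $\Phi(z)-\Phi(\bar x_I)\le-Ld_s^2+L\|\bar x_I-x_s\|^2$, by the definition of $z$.
- $n\|\bar x_I-x_s\|^2+\sum_{t\in I}\|x_t-\bar x_I\|^2=\sum_{t\in I}r_t^2$.
- $\|z-x_t\|^2\le\frac76d_s^2+7r_t^2$.
- $\dfrac{\|x_{s+n}-z\|^2-d_s^2}{2\alpha}\ge-\dfrac{d_sr_{s+n}}\alpha\ge-\dfrac{nL}{16}d_s^2-400nLr_{s+n}^2$, since $1/\alpha\le10nL$.

Sum Lemma B.2 over $t\in I$, bound $F(z,y_t)$ by $\Phi(z)$, and apply (4). The four facts give
$$\frac{nL}{16}\mathbb Ed_s^2\le7L\sum_{t\in I}\mathbb Er_t^2+400nL\,\mathbb Er_{s+n}^2+B+\sum_{t\in I}(e_t+e_{t-1}).$$
Summing over $s$ and dividing by $n$ yields
$$\frac L{16}\sum_{s=1}^T\mathbb Ed_s^2\le407LM+\frac{TB}n+2\mathcal S.$$
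By Lemmas A.1 and B.4,
$$\sum_{s=1}^T\mathbb E\|\nabla\Phi_{1/2L}(x_s)\|^2\le C\big(Ln\Delta+TLB/n+L\mathcal S\big).$$
Finally, $Ln\le1/\alpha$ and $LB/n\le30L^2D^2\alpha/\beta$. Lemma B.1 completes the proof. ∎

*Proof of the corollaries.* In Corollary 3.6, $\gamma=\max\{\alpha/\eta_x,\beta/\eta_y\}\le a\varepsilon/(LZ)$ and $\alpha LS\le a\varepsilon^2/G^2$. So the theorem applies, and each of its five terms is at most $a\varepsilon^2$.

In Corollary 3.7, $\mathcal E_t=0$. The unconstrained maximizer was used only to bound $\mathcal E_t$. The proof therefore holds for any compact convex $\mathcal Y$, with $\gamma=\mathcal D=0$ and $G=2LD$. Substitute the stated steps and $T=\lceil\Delta/(a\alpha\varepsilon^2)\rceil$. ∎

## Appendix C. Lower Bounds

Replacing $F$ by $F(Dx,Dy)/(LD^2)$ and multiplying the local steps by $L$, we may assume $L=D=1$. Then $G\le2$.

Fix a tuning that satisfies the hypothesis of Theorem 3.8. Each lemma below restricts it by giving an instance on which, otherwise, no iterate is ever $\varepsilon$-stationary. Clients are identical except in Lemma C.1. We take $\varepsilon$ small in terms of $G,\zeta,\Delta$ only. Every instance in Section C.1 has initial gap $O(\varepsilon)\le\Delta$.

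### C.1 Important Conclusions

Put $d=20\varepsilon$, $\zeta_0=\frac12\min\{\zeta,G\}$ and $\delta=960\varepsilon/\zeta_0$. We assume $\delta\le0.01$.

**Lemma C.1 (Local steps).** If $Q\ge2$, then $cQ\le\delta$ and $\hat cQ\le\delta$.

*Proof.* Suppose that $\tau Q>\delta$ for some $\tau\in\{c,\hat c\}$. Let $\omega=\frac1Q\sum_{q<Q}(1-\tau/4)_+^q$, with $0^0=1$. At least $Q/3$ of the indices satisfy $q\ge Q/2$, so
$$1-\omega\ge\tfrac13(1-e^{-\tau Q/8})\ge\delta/48.$$
Hence $p=d/(1-\omega)$ lies in $[d,\zeta_0]$. Define
$$\phi_1(r)=\tfrac14h_p(r),\qquad\phi_2(r)=-\tfrac14\omega pr.$$
Run local descent from $r=p$ with step $\tau$. The $q$th gradient of $\phi_1$ is $\frac p4(1-\tau/4)_+^q$, so the two clients' displacements cancel. Thus $p$ is a fixed point for every server step size.

If $\tau=\hat c$, take $f_i=\phi_i(x)$ and $x_0=p$. The gap is $d^2/16$. Within $\varepsilon/2$ of $p$ we have $\Phi'\ge(d-\varepsilon/2)/8>\varepsilon$, so Lemma A.1 rules out stationarity.

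If $\tau=c$, start at $(0,p)$ with
$$f_1=-\phi_1(y),\qquad f_2=-\phi_2(y)-\tfrac14h_d\big(p-y+d\sin(x/d)\big).$$
Client 2 keeps $x=0$ and $y\ge p$, where the added term has zero gradient. So $(0,p)$ is fixed. The maximizer is $p-\frac d2(1-\sin(x/d))\in[0,1]$, and
$$\Phi(x)=\text{const}-\tfrac{d^2}{32}(1+\sin(x/d))^2.\tag{5}$$
Thus $|\Phi'|>\varepsilon$ on $|x|\le\varepsilon/2$.

Both instances are $1$-smooth and concave in $y$. They have heterogeneity at most $p/2$ and satisfy $|\nabla_xF|\le p/8$. ∎

When $Q=1$, the iterates depend on the step sizes only through $\alpha,\beta$. We may therefore assume $cQ,\hat cQ\le\delta$ from now on.

**Lemma C.2 (Overshooting).** $\alpha<18$ and $\beta<18$.

*Proof.* Consider descent on a scalar function with derivative $g\operatorname{sign}(r)$ for $|r|\ge8g$, where $9g\le1$. From $|r|\ge9g$, a round with effective step $\tau\ge18$ sends $r$ to $r-\tau g\operatorname{sign}(r)$. This map preserves the set $\{9g\le|r|\le(\tau-9)g\}$, and so does projection onto $[-1,1]$.

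If $\alpha\ge18$, apply this to $F=H_{2\varepsilon}(x)$, with $g=2\varepsilon$ and $x_0=9g$.

If $\beta\ge18$, apply it to the dual variable of
$$F=-\tfrac18\big[H_d(y+\psi(x))+H_d(y-\psi(x))\big],\qquad\psi(x)=\tfrac d2(1+\sin(x/d)),$$
with $g=d/4$ and starting point $(0,9g)$. This function is $1$-smooth, $O(\varepsilon)$-Lipschitz and concave in $y$. For $|y|\ge2d$ we have $\nabla_xF=0$, so $x_t=0$ for all $t$. The maximizer is $y=0$, and $\Phi$ again has the form (5). ∎

**Quadratic dynamics.** Identify $\mathbb R^2$ with $\mathbb C$, and consider
$$\tfrac\lambda2|x|^2+b\langle x,y\rangle-\tfrac m2|y|^2.\tag{6}$$
An *epoch* consists of the $S$ rounds that share a snapshot. Let $(x,y)$ be its initial state and $(x^+,y^+)$ its final state. Let $y_{j,q}$ be the $q$th local dual iterate in its $j$th round, for $j<S$ and $q<Q$.

Write $\omega(r)=\frac1Q\sum_{q<Q}(1-r)^q$. Unrolling the primal recursion gives
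$$x^+=x-\sum_{j,q}w_{j,q}(\lambda x+by_{j,q}),\qquad w_{j,q}=\frac\alpha Q(1-\hat c\lambda)^{Q-1-q}\big(1-\alpha\lambda\omega(\hat c\lambda)\big)^{S-1-j}.\tag{7}$$
The total weight $W=\sum w_{j,q}$ satisfies $1-\lambda W=(1-\alpha\lambda\omega(\hat c\lambda))^S$. Intermediate primal iterates satisfy the corresponding truncated formula.

The epoch map is a real $2\times2$ matrix acting on $\mathbb C^2$. If we start at an eigenvector whose eigenvalue has modulus one, each epoch is a rotated copy of the first.

Set $\mu=K\varepsilon^2$, where $K\ge1000$ is an absolute constant fixed in Lemma C.4. Put $s=\mu\beta S$ and
$$\theta(r)=64\varepsilon^2\sin\big(r/(8\varepsilon)\big).$$
Then $|\theta'|\le8\varepsilon$ and $|\theta''|\le1$. Also $\theta'\ge7\varepsilon$ on $|r|\le\varepsilon/2$.

**Lemma C.3 (Timescale ratio).** If $s\le1/20$, then $\alpha\le16\mu\beta$.

*Proof.* Suppose that $A^2:=\alpha/\beta>16\mu$, and write $v=x/A$.

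*The orbit.* For $|\ell|\le0.1$, consider $\mu[\langle v,y\rangle+\frac\ell2|v|^2]$. This is (6) with $m=0$, $b=\mu/A$ and $\lambda=\mu\ell/A^2$. We have
$$y_{j,q}=y+\mu(j\beta+qc)v,\qquad y^+=y+sv.$$
Since $\alpha S|\lambda|\le1/200$ and $\hat cQ|\lambda|\le\delta/160$, every weight in (7) is within $1\%$ of $\alpha/Q$. So $s'=\mu W/A^2$ is within $1\%$ of $s$.

Let $\bar\tau(\ell)\in[0,s+\mu\delta]$ be the $w$-weighted mean of $\mu(j\beta+qc)$. By continuity, some $\ell\in[-0.1,0.1]$ satisfies $\ell+\bar\tau(\ell)=s$. For this $\ell$, the epoch map is
$$y^+=y+sv,\qquad v^+=v-s'y^+.$$
It has determinant $1$ and trace $2-ss'$. Hence it has an eigenvalue $z$ with $|z|=1$ and $|z-1|^2=ss'$.

Start at its eigenvector with $|y|=1/8$, so that $|v|=\frac18\sqrt{s'/s}$. By the formulas above, $v$ and $y$ move by less than $0.02$ within an epoch, local iterates included. Thus $|v|,|y|\in[0.1,0.15]$ forever.

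*The instance.* Add scalar coordinates $x'$ and $y'$, both initially zero. Let
$$\mathcal C=\{(w,w')\in\mathbb C\times\mathbb R:\ 0\le w'\le\tfrac14,\ |w|\le\tfrac12+w'\},$$
$$F=\mu\Big[H_{\mathcal C}\big(v+y,\ \theta(x')/\mu+y'\big)-\tfrac12(|y|^2+y'^2)-(1-\ell)H_{1/4}(v)\Big].$$
The primal gradient is $O(\varepsilon)$. The smoothness constant is at most $2\mu+3\mu/A^2+64/K+\frac14<1$. By Lemma A.2, $F$ is concave in $(y,y')$, it has a maximizer in $\mathcal C\subset\mathcal Y$, and
$$\Phi=\mu\Big[\tfrac12|v|+\tfrac14\big(|v|+\theta(x')/\mu\big)_+-(1-\ell)H_{1/4}(v)\Big]\ge0.$$

When $x'=y'=0$ and $|v|,|y|\le\frac14$, the gradient of $F$ equals that of the quadratic model, with zero components in $x',y'$. So the algorithm follows the orbit above.

Within $\varepsilon/2$ of any iterate, $|v|\ge0.1-\varepsilon/(2A)>64/K\ge|\theta|/\mu$. There $\partial_{x'}\Phi=\theta'(x')/4>\varepsilon$, so no iterate is $\varepsilon$-stationary. ∎

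**Lemma C.4 (Staleness).** $\alpha S\le C\varepsilon^2/G^2$.

*Proof.* If $\beta S<1$, then $s\le1/20$, and Lemma C.3 gives $\alpha S\le16\mu$. Assume therefore that $\beta S\ge1$. Suppose that $\min\{\alpha S,1\}>C\varepsilon^2/G^2$ for a sufficiently large $C$.

We first construct an orbit whose dual iterates avoid a ball around the origin. We then place a descent direction of $\Phi$ that is visible only from inside this ball.

*Step 1: the epoch map.* Use (6) with $\lambda=1/20$ and $\mu\le m\le2000\mu$. By Lemma C.2, the weights in (7) are positive and nondecreasing in $j$. Moreover,
$$R:=1-\lambda W\in[0,1],\qquad\tfrac14\min\{\alpha S,1\}\le W\le\min\{\alpha S,20\}.$$
Put $u=bx/m$, $\varrho=1-\beta m\,\omega(cm)$ and $P=\varrho^S$. The dual recursion gives
$$y_{j,q}=u+p_{j,q}(y-u),\qquad p_{j,q}=(1-cm)^q\varrho^j.$$
Let $\bar p$ be the $w$-weighted mean of the $p_{j,q}$, and let $k=b^2W/m$. In the coordinates $(u,y)$, the epoch map is
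$$J=\begin{pmatrix}R-k(1-\bar p)&-k\bar p\\1-P&P\end{pmatrix}.$$
Direct calculation gives
$$\det J=RP+k(\bar p-P),\qquad\det(I-J)=(1-P)(1-R+k),$$
$$\det(I+J)=(1+R)(1+P)-k(1+P-2\bar p).$$

Only $k$ depends on $b$. By our supposition, every $k\in[1,7]$ is realized by some $b\le G/20$. An eigenvector for an eigenvalue $z$ satisfies $u=\frac{z-P}{1-P}y$, and we normalize it by $|y|=1/8$.

*Step 2a: the case $s\le1/20$.* Take $m=\mu$. Lemma C.3 gives $W\le16s$ and $1-R\le s$. Also $0.9s\le1-P\le s$.

The weights lie between $(1-\delta)(1-s)\alpha/Q$ and $\alpha/Q$. We have $1-p_{j,q}\le\mu(j\beta+qc)$ and $\mu\le s$. Therefore
$$1-\bar p\le\frac{s(1/2+\delta)}{(1-\delta)(1-s)}\le0.6s,\qquad\bar p-P\ge0.3s.$$
Choose $k=(1-RP)/(\bar p-P)\in[1,7]$. Then $\det J=1$ and $0<\det(I-J)\le8s$. So $J$ has an eigenvalue with $|z|=1$ and $|z-1|^2\le8s\le0.4$.

On the corresponding orbit,
$$y_{j,q}=y+\frac{1-p_{j,q}}{1-P}(z-1)y,\qquad0\le\frac{1-p_{j,q}}{1-P}\le1.2.$$
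These points have norm at most $1/4$. They lie on the line through $y$ and $zy$, whose distance from the origin is $|y|\sqrt{1-|z-1|^2/4}>1/20$. Finally, $|u|\le C/\sqrt s$, so $|x|=|u|\sqrt{mW/k}=O(\varepsilon)$.

*Step 2b: the case $s>1/20$.* Use two independent blocks of the form (6), with $m_1=200\mu$ and $m_2=10m_1$. Each has $m\beta S\ge10$. For small $\varepsilon$,
$$e^{-1.1m(j\beta+qc)}\le p_{j,q}\le e^{-0.9m(j\beta+qc)},\qquad P\le e^{-9}.\tag{8}$$
The weights increase with $j$ while $\varrho^j$ decreases. Chebyshev's sum inequality therefore gives $\bar p\le\frac1S\sum_{j<S}\varrho^j\le\frac19$.

In each block, choose
$$k=\frac{(1+R)(1+P)}{1+P-2\bar p}\in[1,3].$$
Then $-1$ is an eigenvalue. On its orbit $|u|\le1$, so $|x|=O(\varepsilon)$, and
$$y_{j,q}=\frac{2p_{j,q}-1-P}{1-P}\,y.$$
This has norm at most $1/4$. Its norm is at least $1/20$ unless $\frac14<p_{j,q}<\frac34$.

By (8), the multipliers of the two blocks satisfy $p^{(2)}_{j,q}\le(p^{(1)}_{j,q})^8$. Since $(3/4)^8<1/4$, they are never both in $(\frac14,\frac34)$.

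In both cases, then, every local dual iterate has total norm at least $1/20$, and each of its blocks has norm at most $1/4$. By (7), a primal iterate differs from its snapshot by at most $(W+\delta)(\lambda|x|+b/4)$ in each block. Since $bW=\sqrt{kmW}=O(\varepsilon)$, all primal iterates have norm $O(\varepsilon+\delta)$.

*Step 3: the instance.* Let $F_0$ be the sum, over the one or two blocks, of
$$\tfrac14\big[H_{1/2}(4bx+y)-\tfrac12|y|^2\big]+(\lambda-2b^2)H_G(x)-\tfrac m2|y|^2.$$
This agrees with (6) near every point at which a gradient is evaluated. Note that $\lambda-2b^2\ge0.03$.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ for $\|y\|\le1/40$ and to $0$ for $\|y\|\ge1/20$. Add a scalar primal coordinate $x'$, initially zero, and set
$$F=F_0+\tfrac14\theta(x')\chi(y).$$
The added term has zero gradient along the orbit, so the run is unchanged and $x'$ stays zero. Its first and second derivatives in $y$ are at most $C_\chi\varepsilon^2$, for an absolute constant $C_\chi$. Fix $K=1600(9+C_\chi)$.

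For small $\varepsilon$, the function $F$ is $1$-smooth, $(\mu/2)$-strongly concave in $y$, and $(G/2)$-Lipschitz in $(x,x')$. Its maximizer lies in $\mathcal Y$. Indeed, either its norm is at most $1/20$, or each block satisfies $(1+4m)y=\nabla H_{1/2}(4bx+y)$ and so has norm at most $1/2$. Also $\Phi\ge F(\cdot,0)\ge-16\varepsilon^2$, and the initial value of $\Phi$ is $O(\varepsilon)$.

*Step 4: no iterate is stationary.* Suppose that one is. Let $(x,x')$ be its proximal point, and let $y$ be the maximizer there. The maximizer is unique, so $\Phi$ is differentiable. Lemma A.1 gives $|x'|\le\varepsilon/2$, $\|x\|\le G$ and $\|\nabla_xF_0(x,y)\|\le\varepsilon$. Optimality of $y$ gives $\|\nabla_yF_0(x,y)\|\le C_\chi\varepsilon^2$.

The bracketed terms of $F_0$ are convex-concave and have zero gradient at the origin. By monotonicity,
$$0.03\|x\|^2+\mu\|y\|^2\le\langle\nabla_xF_0,x\rangle-\langle\nabla_yF_0,y\rangle\le\varepsilon\|x\|+C_\chi\varepsilon^2.$$
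Hence $\|y\|^2\le(9+C_\chi)/K=1/1600$, and $\chi(y)=1$. But then $\partial_{x'}\Phi=\theta'(x')/4>\varepsilon$, which contradicts Lemma A.1. ∎

### C.2 Proof of Theorem 3.8

Take $F=H_{2\varepsilon}(x)$ and $x_0=\Delta/(2\varepsilon)$, so that the gap is at most $\Delta$. Each round moves $x$ by at most $2\varepsilon\alpha$, and every $\varepsilon$-stationary point has $|x|\le3\varepsilon/2$. Therefore
$$T\ge\frac\Delta{8\alpha\varepsilon^2}.\tag{9}$$

Lemma C.4 gives $\alpha S\le C\varepsilon^2/G^2\le1$. We also have $\alpha\le20\mu\beta$. For $s\le1/20$ this follows from Lemma C.3, and otherwise $\alpha/\beta=\mu\,\alpha S/s\le20\mu$. Hence
$$\frac1\alpha\ge\frac{SG^2+1/\beta}{C\varepsilon^2}.$$

Lemma C.2 gives $1/\beta>1/18$. When $Q\ge2$, Lemma C.1 also gives $1/\beta\ge\zeta_0/(960\eta_y\varepsilon)$. Substituting into (9) and undoing the normalization proves both bounds.

The projection can be active only in Lemma C.2, whose proof covers both versions of the algorithm. Distinct clients appear only in Lemma C.1, which is not needed when $Q=1$. ∎
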